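\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Lower Bounds for Minor-Based $k$-Sign Consistency Verification\\ of Hankel Matrices via Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many minors must be inspected to certify that a Hankel matrix is $k$-sign consistent, that is, that no two of its $k$-th order minors have opposite signs. For $M\times N$ matrices with $k\le M\le N$, a sufficient condition of Grussler and Damm can be checked with $k(M+N-2k)+1$ minors. We show that for $N\ge 2k$ this is optimal up to an absolute constant, although the matrix has only $M+N-1$ parameters. The lower bound holds for every test that adaptively inspects signs of minors of order at most $k$, taken from the matrix or any of its reshapings, and that accepts whenever their strict condition holds.

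The same construction shows that deciding strict total positivity of an $N\times N$ Toeplitz matrix from signs of minors takes $\Theta(N^2)$ minors, whereas $2N-1$ suffice for Hankel matrices. Both bounds come from sampling Gaussian convolutions of the truncated kernels $(m-2\cos 2\phi)\cos^m\phi$. We write their minors as expectations under log-concave measures and deduce that a single minor can have the wrong sign for only a bounded number of our examples.
\end{abstract}

\section{Introduction}

Sign conditions on minors govern how a linear map changes the number of sign changes of a vector. This is the basis of total positivity theory \cite{Karlin,Pinkus} and of its applications to linear systems, where the relevant maps have Hankel or Toeplitz structure \cite{GS,GRT}. Two such conditions are \emph{(strict) $k$-sign consistency}, which asks for one common (strict) sign among the minors of order $k$, and \emph{(strict) $k$-positivity}, which asks for nonnegative (positive) minors of every order up to $k$. When $k$ is maximal, the latter is called \emph{(strict) total positivity}.

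The strict properties can be read off from few minors. For an unstructured $N\times N$ matrix, $N^2$ minors decide strict total positivity, and fewer do not \cite{FZ}. For a Hankel matrix, $2N-1$ minors suffice \cite{Pinkus,FJS}. In both cases there is one minor per parameter. Grussler and Damm \cite{GD} recently proved that an $M\times N$ Hankel matrix inherits (strict) $k$-sign consistency from its reshaping with $k$ rows. Combined with Pe\~na's criterion \cite{Pena}, this gives a certificate with $k(M+N-2k)+1$ minors, which is about $k$ minors per parameter for large matrices. They also observe, by an example with $k=2$, that the consecutive $k$-minors alone are not enough. This leaves open whether some other choice of $\mathcal O(M+N)$ minors would do. We know of no earlier lower bound for Hankel or Toeplitz matrices that grows faster than the number of parameters.

In this work, we show that the factor $k$ cannot be removed. If $k\le M\le N$ and $N\ge2k$, then every certificate that reads signs of minors of order at most $k$, and that covers the strict case of \cite{GD}, must read $\Omega(k(M+N))$ of them (Theorem~\ref{thm:hankel}). The minors may have arbitrary rows and columns, may come from any reshaping, and may be chosen adaptively. In the same model, $k$-positivity of Toeplitz matrices requires $\Omega(k(M+N))$ minors for all $k\le M\le N$ (Theorem~\ref{thm:toeplitz}). In particular, Toeplitz structure saves at most a constant factor in a total positivity test. This contrasts with the Hankel case, and with Rietsch's parametrization of totally positive unitriangular Toeplitz matrices by only $N-1$ minors \cite{Rietsch}. Our bounds count signs of minors, not arithmetic operations. They do not concern sufficient conditions that compare magnitudes of entries, such as \cite{KV}.

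Our derivation constructs $\Omega(kN)$ sequences, each with some minor of the wrong sign, such that no minor of order at most $k$ is wrong for two of them (Theorem~\ref{thm:family}). We start from Schoenberg's multiply positive kernels $\cos^m\phi$ \cite{Schoenberg,Khare} and modify them so that their Wronskians acquire a factor $|c-S|^2-1$. This factor is modelled on the lump solutions of the KP equation \cite{lump}. It is negative only on a unit disc, while $S$ ranges over a region of diameter of order $k$. We pass from Wronskians to arbitrary minors by a unitary group integral of the kind used for P\'olya ensembles \cite{FKK}. This is a continuous analogue of the formula in \cite{GD}, with volumes of hive polytopes \cite{KT,CZ} in place of Littlewood--Richardson coefficients. These volumes are log-concave, a property also exploited in \cite{NS}. The Brascamp--Lieb inequality then shows that the averaging does not spread the negative sign.

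Section~\ref{sec:prelim} defines the tests and collects the tools. Section~\ref{sec:main} contains the construction and the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $(k:l):=\{k,\dots,l\}$ and $\varepsilon_n:=(-1)^{n(n-1)/2}$. The imaginary unit is $\ii$ and the vector of ones is $\mathbf 1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm, and we put
\[
\mathcal C_n:=\{\phi\in\R^n:\phi_1<\dots<\phi_n\},\qquad
\Delta(\phi):=\prod_{i<j}(\phi_j-\phi_i),\qquad
W_f(\phi):=\det\big(f^{(j-1)}(\phi_i)\big)_{i,j=1}^n .
\]
The variance of a complex random variable is the sum of the variances of its real and imaginary parts.

\subsection{Matrices}
\subsubsection{Structured Matrices}
For $g\in\R^\Z$, we use the $M\times N$ Hankel and Toeplitz matrices $H^g(t,M,N):=(g_{t+i+j-2})$ and $T^g(t,M,N):=(g_{t+i-j})$, as in \cite{GD}. A \emph{pair of order $n$} consists of two increasing $n$-tuples $I,J$ of positive integers. Its minor is
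\[
[I,J]_g:=\det(g_{I_i+J_j-1})_{i,j=1}^n .
\]
The pairs with $I_n+J_n\le M+N$ index the minors of $H^g(1,M,N)$ and of all its \emph{reshapings} $H^g(1,M',N')$, $M'+N'=M+N$. Reversing the columns of $H^g(1,M,N)$ gives $T^g(N,M,N)$ and multiplies the minors of order $n$ by $\varepsilon_n$. We call
\[
\mathcal D_k(g):=\{(I,J)\text{ of order } n\in(1:k):\ \varepsilon_n[I,J]_g\le0\}
\]
the \emph{defect set} of $g$. The Gaussian sequence $g^0_j:=e^{-j^2}$ has $\mathcal D_k(g^0)=\emptyset$ for all $k$, since the kernel $e^{xy}$ is strictly totally positive \cite{Karlin}.

\subsubsection{Sign Tests}
The following known results provide our upper bounds.

\begin{prop}\label{prop:upper}
Let $1\le k\le M\le N$.
\begin{enumerate}
\item[(i)] If $H^g(1,k,M+N-k)$ is (strictly) $k$-sign consistent, then so is $H^g(1,M,N)$ \cite[Theorem~2]{GD}.
\item[(ii)] A $k\times N$ matrix is strictly $k$-sign consistent if and only if its $k(N-k)+1$ maximal minors with column sets of the form $(1:k-r)\cup(t:t+r-1)$ have one strict sign \cite{Pena}, \cite[Proposition~7]{GRT}.
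\item[(iii)] A matrix is strictly $k$-positive if and only if its consecutive minors of order at most $k$ are positive (Fekete's criterion, see \cite{Karlin,Pinkus}).
\end{enumerate}
\end{prop}

\begin{defn}
Let $1\le k\le M\le N$. A \emph{sign test} is a decision tree that queries signs ($-$, $0$ or $+$) of minors $[I,J]_g$ of order $n\le k$ with $I_n+J_n\le M+N$, and then accepts or rejects $g$. Its \emph{cost} is the largest number of queries made on any input. A sign test is
\begin{itemize}
\item a \emph{Hankel certificate} if it accepts only when $H^g(1,M,N)$ is $k$-sign consistent, and accepts whenever $H^g(1,k,M+N-k)$ is strictly $k$-sign consistent;
\item a \emph{Toeplitz certificate} if it accepts only when $T^g(N,M,N)$ is $k$-positive, and accepts whenever this matrix is strictly $k$-positive.
\end{itemize}
\end{defn}

By Proposition~\ref{prop:upper}(i), every sign test that decides strict or non-strict $k$-sign consistency of $H^g(1,M,N)$ is a Hankel certificate. Parts (i) and (ii) give a Hankel certificate of cost $k(M+N-2k)+1$. Part (iii) gives a Toeplitz certificate of cost $\sum_{n=1}^k(M+N-2n+1)=k(M+N-k)$.

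\subsection{Random Matrices \& Log-Concavity}
For $x,y\in\mathcal C_n$ and independent Haar unitary matrices $U,V$, let
\begin{equation}\label{eq:Z}
Z:=U\diag(x)U^*+V\diag(y)V^*,
\end{equation}
and let $\psi$ be its vector of increasingly ordered eigenvalues. Note that $\tr Z$ is not random.

\begin{prop}\label{prop:rm}
\begin{enumerate}
\item[(i)] For $\zeta\in\mathbb C^n$ with distinct entries \cite{HC,IZ},
\[
\E\exp\tr\big(U\diag(x)U^*\diag(\zeta)\big)=\Big(\prod_{j<n}j!\Big)\frac{\det(e^{x_i\zeta_j})}{\Delta(x)\Delta(\zeta)} .
\]
\item[(ii)] For $n\ge2$, the vector $\psi$ has a density on $\{\psi\in\mathcal C_n:\sum_j\psi_j=\tr Z\}$ proportional to $\Delta(\psi)\,h(\psi)$, where $h(\psi)$ is the volume of the hive polytope with boundary $(x,y;\psi)$ \cite{KT,CZ}, \cite[Eq.~(2.6)]{NS}.
\end{enumerate}
\end{prop}

For fixed $x,y$, the hive polytopes are parallel sections of a single convex polytope. Hence $h$ is log-concave by the Brunn--Minkowski inequality, and this is all we need to know about it.

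\begin{prop}\label{prop:lc}
\begin{enumerate}
\item[(i)] Marginals of log-concave functions are log-concave \cite{Prekopa}.
\item[(ii)] For a centred Gaussian density $\gamma$, the kernel $\det(\gamma(\psi_i-\phi_j))$ is the Dirichlet heat kernel of the convex set $\mathcal C_n$ \cite{KM}. It is therefore log-concave on $\mathcal C_n\times\mathcal C_n$ \cite[Section~6]{BL}.
\item[(iii)] Let $e^{-\mathcal V}$ be a probability density on an open convex set, with $\mathcal V\in C^2$ and $\nabla^2\mathcal V\succ0$. Then $\Var u\le\E[\nabla u^{\mathsf T}(\nabla^2\mathcal V)^{-1}\nabla u]$ for all real square-integrable $u\in C^1$ \cite{BL}.
\end{enumerate}
\end{prop}

We also use the composition formula $\det(\int u_iv_j)=\int_{\mathcal C_n}\det(u_i(\phi_j))\det(v_i(\phi_j))\,d\phi$ \cite{Karlin}. Weyl's integration formula, the Hoffman--Wielandt inequality and the order of the norm of a Gaussian Hermitian matrix can be found in \cite{AGZ}.

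\section{Main Results}\label{sec:main}

\subsection{Sequences with Disjoint Defect Sets}
Both lower bounds rest on the following family of examples.

\begin{thm}\label{thm:family}
There are absolute constants $\kappa_0>0$ and $k_0\in\Z_{>0}$ such that the following hold for all $k\ge k_0$.
\begin{enumerate}
\item[(i)] If $N\ge4k$, there are at least $\max\{2,\kappa_0kN\}$ sequences $g\in\R^\Z$ with pairwise disjoint sets $\mathcal D_k(g)$ such that each $H^g(1,k,N)$ has a $k$-minor of strict sign $-\varepsilon_k$.
\item[(ii)] If $N\ge k$, there are at least $\kappa_0kN$ sequences $g\in\R^\Z$ with pairwise disjoint sets $\mathcal D_k(g)$ such that each $H^g(1,k,N)$ has a consecutive minor of some order $n\le k$ and strict sign $-\varepsilon_n$.
\end{enumerate}
\end{thm}

Throughout this subsection, $\eta>0$ is a sufficiently small absolute constant and $k$ is sufficiently large in terms of $\eta$. Constants in $\mathcal O(\cdot)$ are absolute and do not depend on $\eta$. Put
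\[
\sigma^2:=\eta^{10}/k,\qquad \theta:=\eta^4/k,\qquad \mathcal E:=[(2-\eta^7)k,\,2k],
\]
and let $\gamma$ be the centred Gaussian density of variance $\sigma^2$. For a real exponent $m>0$ and $|\phi|<\pi/2$, define
\[
f_0(\phi):=\cos^m\phi,\qquad f_1(\phi):=(m-e^{2\ii\phi})\cos^m\phi,\qquad f_2(\phi):=(m-2\cos2\phi)\cos^m\phi .
\]
Extend these functions by zero and set $F_\nu:=\gamma*f_\nu$. The sequences in Theorem~\ref{thm:family} will be chosen among
\begin{equation}\label{eq:g}
g^{m,p}_j:=F_2\big(\theta(j-p)\big),\qquad m\in\mathcal E,\ p\in\Z .
\end{equation}
We first compute their minors. We then show that a wrong sign nearly determines $(m,p)$, and finally that wrong signs do occur.

\subsubsection{A Formula for the Minors}
On $\Omega:=\mathcal C_n\cap(-\pi/2,\pi/2)^n$, let
\[
S(\phi):=\sum_{j=1}^ne^{2\ii\phi_j},\qquad w_c(\phi):=\prod_j\cos^c\phi_j\prod_{i<j}\sin(\phi_j-\phi_i)>0 .
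\]

\begin{lem}\label{lem:wronski}
Let $m>n$ and $c:=m-n+1$. There are $K_0,K_1,K_2>0$, depending only on $m$ and $n$, such that on $\Omega$
\[
\varepsilon_nW_{f_0}=K_0w_c,\qquad W_{f_1}=K_1(c-S)\,W_{f_0},\qquad W_{f_2}=K_2\big(|c-S|^2-1\big)\,W_{f_0}.
\]
\end{lem}

\begin{proof}
The case $n=1$ is immediate, so let $n\ge2$ and write $z^b:=e^{\ii b\phi}$. For $j\in(0:n-1)$, repeated differentiation gives $f_\nu^{(j)}=p_{\nu j}(z)\cos^c\phi$. Here $p_{\nu j}$ is a linear combination of $z^{n-1},z^{n-3},\dots,z^{1-n}$, together with $z^{n+1}$ if $\nu\ge1$ and $z^{-n-1}$ if $\nu=2$.

Continue analytically to $|\operatorname{Re}\phi|<\pi/2$, $\operatorname{Im}\phi<0$, where $(2\cos\phi)^b=z^b(1+bz^{-2}+\cdots)$. The expansions of $f_1$ and $f_2$ have no term $z^m$, and so neither do those of their derivatives. Since $m=c+n-1$, the coefficient of $z^{n-1}$ in $p_{1j}$ and $p_{2j}$ is therefore $-c$ times that of $z^{n+1}$. As $f_2$ is even, the same relation holds between the coefficients of $z^{1-n}$ and $z^{-n-1}$ in $p_{2j}$. Thus all $p_{2j}$ lie in the span of the $n$ functions
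\[
z^{n+1}-cz^{n-1},\quad z^{n-3},\ z^{n-5},\ \dots,\ z^{3-n},\quad z^{-n-1}-cz^{1-n}.
\]
For $\nu=1$ the last function is replaced by $z^{1-n}$. For $\nu=0$ the first is also replaced by $z^{n-1}$.

Evaluate these functions at $\phi_1,\dots,\phi_n$ and take determinants. For $\nu=0$ we get a multiple of $\prod_{i<j}\sin(\phi_j-\phi_i)$. Replacing $z^{n-1}$ by $z^{n+1}$, or $z^{1-n}$ by $z^{-n-1}$, or both, multiplies this determinant by a Schur Laurent polynomial in the variables $e^{2\ii\phi_j}$. These polynomials are $S$, $\bar S$ and, by Pieri's rule, $S\bar S-1$. By multilinearity, $W_{f_0},W_{f_1},W_{f_2}$ are constant multiples of $w_c$, $(c-S)w_c$ and $(|c-S|^2-1)w_c$.

To find the constants, let $\phi=-\frac\pi2\mathbf 1+\lambda u$, where $u\in\mathcal C_n$ has positive entries and $\lambda\downarrow0$. Near $-\pi/2$, the functions $f_0,f_1,f_2$ equal $(\phi+\pi/2)^m$ times analytic functions with values $1$, $m+1$, $m+2$ at $-\pi/2$. For $f(u)=u^m$ we have
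\[
\varepsilon_nW_f(u)=K_0\,\Delta(u)\prod_ju_j^c,\qquad K_0:=\prod_{j=1}^{n-1}m(m-1)\cdots(m-j+1).
\]
Since $c-S\to m+1$, the claim follows with $K_1=(m+1)^{n-1}$ and $K_2=(m+2)^{n-1}/m$.
\end{proof}

\begin{example}
As all $\phi_j\to0$, the factor $|c-S|^2-1$ tends to $(m+1-2n)^2-1$. This is negative only if $m/2<n<m/2+1$, so the exponent $m$ selects the order at which a wrong sign appears. For $n=2$, Lemma~\ref{lem:wronski} gives $f_2'(0)^2-f_2(0)f_2''(0)=(m+2)(m-2)(m-4)$, which agrees with $f_2(0)=m-2$ and $f_2''(0)=8-m(m-2)$.
\end{example}

Now fix $x,y\in\mathcal C_n$. With $Z$ from \eqref{eq:Z}, define
\[
G(\phi):=\E\exp\Big(-\frac{\|Z-\diag(\phi)\|^2}{2\sigma^2}\Big),\qquad P(\phi):=\sum_j\phi_j .
\]
For $c>1$ and $t\in\R$, let $\mu_{c,t}$ be the probability measure on $\Omega$ with density proportional to
\begin{equation}\label{eq:mu}
w_c(\phi)\,\Delta(\phi)\,G(\phi)\,e^{tP(\phi)/\sigma^2}.
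\end{equation}
From now on, the mean $\av{\cdot}$, $\Var$ and $\Cov$ refer to $\mu_{c,t}$, and $s:=\av S-c$.

\begin{lem}\label{lem:minor}
Let $n\le k$, $m\in\mathcal E$, $c=m-n+1$ and $D_\nu(t):=\varepsilon_n\det\big(F_\nu(x_i+y_j+t)\big)$. Then $D_0>0$ and
\[
D_1=-K_1D_0\,s,\qquad D_2=K_2D_0\big(|s|^2+\Var S-1\big),\qquad \partial_t^2\log D_0=\sigma^{-4}\Var P-n\sigma^{-2}.
\]
\end{lem}

\begin{proof}
In this proof, $C$ denotes positive constants that depend only on $n$ and $\sigma$. We evaluate $\E\exp\tr(\ii Z\diag\xi)$ by Proposition~\ref{prop:rm}(i) in two ways, first using the independence of $U,V$ and then the unitary invariance of $Z$. This gives
\[
\det(e^{\ii x_i\xi_j})\det(e^{\ii y_i\xi_j})=C\Delta(x)\Delta(y)\,\E\frac{\det(e^{\ii\psi_i\xi_j})\,\Delta(\ii\xi)}{\Delta(\psi)} .
\]
Write the Schwartz function $F_\nu$ as $F_\nu(u)=\int\hat F_\nu(\xi)e^{\ii\xi u}d\xi$. Multiply the identity by $\prod_j\hat F_\nu(\xi_j)$ and integrate over $\mathcal C_n$. The quotient is bounded by $C\Delta(\xi)^2$, so Fubini's theorem and the composition formula yield
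\[
\det\big(F_\nu(x_i+y_j)\big)=C\Delta(x)\Delta(y)\,\E\big[W_{F_\nu}(\psi)/\Delta(\psi)\big].
\]
Since $f_\nu\in C^{n}(\R)$, the composition formula also gives $W_{F_\nu}(\psi)=\int_\Omega\det(\gamma(\psi_i-\phi_j))W_{f_\nu}(\phi)\,d\phi$. By Proposition~\ref{prop:rm}(i) again,
\begin{equation}\label{eq:DG}
\E\big[\det(\gamma(\psi_i-\phi_j))/\Delta(\psi)\big]=C\,\Delta(\phi)G(\phi).
\end{equation}
Hence $D_\nu(0)=C\Delta(x)\Delta(y)\int_\Omega\varepsilon_nW_{f_\nu}\,\Delta\,G\,d\phi$. Replacing $x$ by $x+t\mathbf 1$ multiplies $G$ by $\exp\big(\sigma^{-2}(tP-t\tr Z-nt^2/2)\big)$. All claims now follow from Lemma~\ref{lem:wronski}.
\end{proof}

\subsubsection{Localization of Wrong Signs}
By Lemma~\ref{lem:minor}, a wrong sign forces $|s|\le1$. To see how $s$ depends on $(c,t)$, set
\[
R:=S-n-2\ii P,\qquad \tau:=\av P,\qquad r:=\av R,\qquad q:=\Big\langle\sum_j\sin^2\phi_j\Big\rangle .
\]
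Since $|e^{2\ii\phi}-1-2\ii\phi|\le2\phi^2\le5\sin^2\phi$ for $|\phi|<\pi/2$, we have
\begin{equation}\label{eq:s}
s=n-c+2\ii\tau+r,\qquad \operatorname{Re}r=-2q,\qquad |r|\le5q .
\end{equation}
The following estimates are uniform in $x$ and $y$, which is what allows arbitrary rows and columns.

\begin{lem}\label{lem:var}
Let $k/2\le n\le k$, $k/2\le c\le2k$ and $t\in\R$.
\begin{enumerate}
\item[(i)] $\Var P\le n/(c+\sigma^{-2})\le\eta^{10}$ and $\Var S\le8$.
\item[(ii)] If $q\le\eta^6k$, then $\Var S$, $\partial_c\tau$ and $\partial_cr$ are $\mathcal O(\eta^6)$. Moreover, $\partial_t\tau\ge k/4$ and $\partial_tr=\mathcal O(\eta k)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write the density of $\mu_{c,t}$ as $e^{-\mathcal V}$. By \eqref{eq:DG} and Proposition~\ref{prop:rm}(ii), the product $\Delta\cdot G$ is proportional to $\int h(\psi)\det(\gamma(\psi_i-\phi_j))\,d\psi$. It is thus log-concave on $\mathcal C_n$ by Proposition~\ref{prop:lc}(i) and (ii). Splitting $Z-\diag(\phi)$ into its scalar and traceless parts shows that
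\[
-\log(\Delta\cdot G)-\frac{(P-\tr Z)^2}{2n\sigma^2}
\]
is invariant under translations along $\mathbf 1$. This function is convex on the hyperplane $P=\tr Z$, and hence on all of $\mathcal C_n$. As $-\log\sin$ is convex on $(0,\pi)$, we obtain
\[
\nabla^2\mathcal V\succeq c\,\diag(\cos^{-2}\phi_j)+\frac{1}{n\sigma^2}\mathbf 1\mathbf 1^{\mathsf T}.
\]
Proposition~\ref{prop:lc}(iii) now gives the bound on $\Var P$, as well as $\Var\sum_ju(\phi_j)\le c^{-1}\av{\sum_j|u'(\phi_j)|^2\cos^2\phi_j}$. With $L:=\sum_j\log\cos\phi_j$, this yields
\[
\Var S\le4n/c,\qquad \Var R\le16q/c,\qquad \Var L\le q/c .
\]
This proves (i). If $q\le\eta^6k$, then $\Var R$ and $\Var L$ are $\mathcal O(\eta^6)$. Since $S=n+2\ii P+R$ and $\partial_c\av u=\Cov(u,L)$, the first three claims of (ii) follow.

For the derivatives $\partial_t\av u=\Cov(u,\sigma^{-2}P)$, we integrate by parts as in the proof of the Cram\'er--Rao inequality. Let $v_j:=\cos^2\phi_j$ and $B:=v\cdot\nabla\mathcal V-\operatorname{div}v$. Because
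\begin{equation}\label{eq:v}
v_j-v_i=-\sin(\phi_j+\phi_i)\sin(\phi_j-\phi_i),
\end{equation}
the function $B$ extends smoothly to $\overline\Omega$. The density is $C^1$ on $\overline\Omega$ and vanishes on the boundary. Hence $\av{uB}=\av{v\cdot\nabla u}$ for smooth $u$, and in particular $\av B=0$. Likewise, $\av{v_jv_j'\,\partial_j\mathcal V}=\av{(v_j')^2+v_jv_j''}$. Taking $u=B$ therefore gives
\[
\av{B^2}=\Big\langle v^{\mathsf T}\nabla^2\mathcal V\,v+\sum_j(v_j')^2\Big\rangle .
\]
We bound the contribution of each factor in \eqref{eq:mu} to $v^{\mathsf T}\nabla^2\mathcal V\,v$. The cosines contribute at most $cn$. By \eqref{eq:v}, each of the $n(n-1)$ factors $\sin(\phi_j-\phi_i)$ and $\phi_j-\phi_i$ contributes at most $1$. Finally, $e^{|\phi|^2/(2\sigma^2)}G$ is a positive mixture of exponentials and thus log-convex, so $G$ contributes at most $\sigma^{-2}|v|^2$. As $|v_j'|\le1$, we get $\av{B^2}\le n(n+c)+\sigma^{-2}\av{|v|^2}$.

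Together with $\Var P\le n\sigma^2$ and $\Cov(P,B)=\av{\sum_jv_j}$, this gives
\[
\Var(\sigma^{-2}P-B)\le\sigma^{-2}\Big\langle\sum_j(1-v_j)^2\Big\rangle+n(n+c)\le\sigma^{-2}q+3k^2\le4\eta^{-4}k^2 .
\]
Consequently,
\[
\partial_t\av u=\av{v\cdot\nabla u}+\mathcal O\big(\eta^{-2}k\sqrt{\Var u}\big).
\]
For $u=P$ we obtain $\partial_t\tau=n-q+\mathcal O(\eta^3k)\ge k/4$. For $u=R$ we have $|\av{v\cdot\nabla R}|\le4\av{\sum_j|\sin\phi_j|}\le4\sqrt{nq}$, and so $\partial_tr=\mathcal O(\eta k)$.
\end{proof}

\begin{lem}\label{lem:rigid}
Let $m,m'\in\mathcal E$ and $p,p'\in\Z$. If $\mathcal D_k(g^{m,p})$ and $\mathcal D_k(g^{m',p'})$ intersect, then $|m-m'|\le3$ and $|p-p'|\le6\eta^{-4}$.
\end{lem}

\begin{proof}
Let $(I,J)$ be a common pair of order $n$. Put $x:=\theta J$, $y:=\theta(I-\mathbf 1)$, $c:=m-n+1$ and $t:=-\theta p$, and define $c',t'$ analogously. We may assume $t\le t'$. Then $D_2\le0$ at both $(c,t)$ and $(c',t')$, so $|s|\le1$ at both points.

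The real part of \eqref{eq:s} gives $0\le2q\le n-c+1$. On the other hand, $c\ge(1-\eta^7)k+1$ and $n\le k$. Hence $n$ and $c$ are in the range of Lemma~\ref{lem:var}, and $q\le\eta^7k/2$. The imaginary part then gives $\tau=\mathcal O(\eta^7k)$. The same holds at $(c',t')$.

Move from $(c,t)$ to $(c',t)$ and then to $(c',t')$ along straight lines. Let $\alpha:=|c'-c|\le\eta^7k$. As long as $q\le\eta^6k$, Lemma~\ref{lem:var} shows that $\tau$ and $r$, and hence $q$, change by $\mathcal O(\eta^6\alpha)$ on the first leg. By continuity, $q$ never reaches $\eta^6k$ there, and $\tau=\mathcal O(\eta^7k)$ at $(c',t)$.

On the second leg, $\tau$ is nondecreasing because $\partial_t\tau=\sigma^{-2}\Var P$. Comparing the endpoints, its total increase $\beta$ is $\mathcal O(\eta^7k)$. As long as $q\le\eta^6k$, we have $|\partial_tr|=\mathcal O(\eta)\,\partial_t\tau$, so $r$ changes by $\mathcal O(\eta\beta)$. Again $q$ never reaches $\eta^6k$.

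Lemma~\ref{lem:var}(ii) thus applies along the whole path. By \eqref{eq:s}, the total change of $s$ is
\[
-(c'-c)+2\ii\beta+\mathcal O\big(\eta(\alpha+\beta)\big).
\]
Its modulus is at most $2$, so $\alpha^2+4\beta^2\le9$ for small $\eta$. Hence $|m-m'|\le3$ and $\theta|p-p'|=t'-t\le4\beta/k\le6/k$.
\end{proof}

\subsubsection{Existence of Wrong Signs}
We call $x\in\mathcal C_n$ \emph{centred} if $x_j=-x_{n+1-j}$ and $|x_j|\le2\eta^4$ for all $j$.

\begin{lem}\label{lem:centred}
Let $k/2\le n\le k$, $k/2\le c\le2k$ and $t=0$, and let $x,y$ be centred. Then
\begin{equation}\label{eq:q}
\big|\sqrt q-|x|\big|\le|y|+\mathcal O(\eta^5\sqrt k),
\end{equation}
and in particular $q=\mathcal O(\eta^8k)$. Moreover, $s=n-c-2q$ and $\partial_cs\le-1/2$. If $s=0$ and $m:=c+n-1\in\mathcal E$, then $D_2(0)<0$.
\end{lem}

\begin{proof}
Let $\Xi$ be a Hermitian matrix, independent of $Z$, with density proportional to $\exp(-\|\Xi\|^2/(2\sigma^2))$. By Weyl's formula, the ordered eigenvalues $\phi$ of $Z+\Xi$ have density proportional to $\Delta^2G$. So $\mu_{c,0}$ is the law of $\phi$ after reweighting by $\omega:=w_c/\Delta\in[0,1]$, extended by zero outside $\Omega$. We also write $\av\cdot$ for the reweighted mean of functions of $(U,V,\Xi)$.

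The operator norm of $\Xi$ has mean $\mathcal O(\sigma\sqrt n)=\mathcal O(\eta^5)$. Hence, with probability at least $1/2$, all $|\phi_j|\le1/2$, and then $\omega\ge e^{-\mathcal O(k^2)}$. Since $\|\Xi\|^2/\sigma^2$ is $\chi^2$-distributed with $n^2$ degrees of freedom, Jensen's inequality gives
\[
\exp\frac{\av{\|\Xi\|^2}}{4\sigma^2}\le\frac{\E\exp(\|\Xi\|^2/(4\sigma^2))}{\E\,\omega}=\frac{2^{n^2/2}}{\E\,\omega}\le e^{\mathcal O(k^2)} .
\]
Thus $\av{\|\Xi\|^2}=\mathcal O(\eta^{10}k)$. By the Hoffman--Wielandt inequality, $|\phi-x|\le|y|+\|\Xi\|$. Applying the sine entrywise, we get $|\sin\phi-x|\le|y|+\|\Xi\|+\mathcal O(\eta^{12}\sqrt k)$. Now \eqref{eq:q} follows from Minkowski's inequality.

The matrices $Z$ and $-Z$ have the same law, so $\mu_{c,0}$ is invariant under $\phi\mapsto-(\phi_n,\dots,\phi_1)$. Hence $s$ is real, and \eqref{eq:s} gives $s=n-c-2q$. By Lemma~\ref{lem:var}(ii), $\partial_cs=-1+\mathcal O(\eta^6)$ and $\Var S<1$. The last claim follows from Lemma~\ref{lem:minor}.
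\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Let $y^{(n)}_j:=\theta\big(j-\frac{n+1}2\big)$ for $j\in(1:n)$. If $y=y^{(n)}$ and $x\in\mathcal C_n\cap(y^{(n)}+\theta\Z^n)$, then
\begin{equation}\label{eq:place}
D_2(0)=\varepsilon_n[(1:n),J]_{g^{m,p}},\qquad J_j:=\frac{x_j}\theta-\frac{n-1}2+p,
\end{equation}
for every $p\in\Z$ with $J_1\ge1$. For each part we will find, with $\kappa_1=\kappa_1(\eta)>0$, at least $\kappa_1k$ exponents $m\in\mathcal E$ at mutual distances greater than $3$. For each of them we will find $n$ and $x$ such that $D_2(0)<0$ and $J\subset(1:N)$ for at least $\kappa_1N$ consecutive values of $p$. Among these we keep every $(\lfloor6\eta^{-4}\rfloor+1)$-th value. By Lemma~\ref{lem:rigid}, the resulting sequences $g^{m,p}$ have pairwise disjoint defect sets, which proves the theorem.

\medskip\noindent
\emph{Part (i).} Let $n=k$ and $y=y^{(k)}$. For centred $x$ and $t=0$, Lemma~\ref{lem:centred} shows that $s$ is positive at $c=k/2$, negative at $c=k$, and decreasing in $c$. Let $c(x)$ be its zero. Then
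\[
m(x):=c(x)+k-1=2k-1-2q\in\mathcal E,
\]
and $D_2(0)<0$ for this exponent.

Start from $x=y$. In one \emph{step}, move a symmetric pair of coordinates outwards by $\theta$. Perform $k$ steps with the outermost pair, then $k$ steps with the next pair, and so on for all $\lfloor k/2\rfloor$ pairs. Every $x$ obtained in this way is centred, and $J\subset(1:N)$ in \eqref{eq:place} for all $p\in(2k:N-k)$. These are at least $N/4$ values.

We have $|y|\le\eta^4\sqrt{k/12}$, while the final $x$ satisfies $|x|\ge\eta^4\sqrt{k-1}$. By \eqref{eq:q}, $\sqrt q\le0.6\,\eta^4\sqrt k$ at the start and $\sqrt q\ge0.7\,\eta^4\sqrt k$ at the end. So $m(x)$ drops by at least $\eta^8k/4$ in total.

Next we bound the effect of a single step. Interpolate it linearly by $x(\lambda)$, $\lambda\in[0,1]$. For $\phi\in\Omega$, the matrix $Z-\diag(\phi)$ has operator norm at most $2$, and $\partial_\lambda Z$ has trace norm $2\theta$. Hence $|\partial_\lambda\log G|\le4\theta\sigma^{-2}=4\eta^{-6}$. For fixed $c$, Lemma~\ref{lem:var}(i) gives
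\[
|\partial_\lambda s|=|\Cov(S,\partial_\lambda\log G)|\le12\eta^{-6}.
\]
Since $\partial_cs\le-1/2$, one step changes $m(x)$ by at most $24\eta^{-6}$. The values $m(x)$ therefore contain the required $\kappa_1k$ exponents.

\medskip\noindent
\emph{Part (ii).} Now let $x=y=y^{(n)}$, and indicate the order by writing $s_n(t)$ and $D^{(n)}_\nu(t)$. Fix any
\[
m\in\big[(2-\tfrac34\eta^7)k,\ (2-\tfrac12\eta^7)k\big].
\]
By Lemma~\ref{lem:centred}, $s_n(0)=2n-m-1-2q$ with $0\le q=\mathcal O(\eta^8k)$ for all $n\in(\lfloor m/2\rfloor-1:k)$. This is negative for $n\le m/2$ and positive for $n=\lfloor(1-\eta^7/5)k\rfloor$. Let $n\ge\lfloor m/2\rfloor$ be minimal with $s_{n+1}(0)\ge0$. Then $n<(1-\eta^7/5)k$ and $s_{n-1}(0)<0$.

We claim that $|s_n(0)|$ is bounded in terms of $\eta$ alone. Reversing the columns gives $D^{(n)}_\nu(t)=\det\big(F_\nu(t+\theta(i-j))\big)$. Thus $D_0^{(n)}$ is even and $D^{(n)}_1(-t)=\overline{D^{(n)}_1(t)}$. By the Desnanot--Jacobi identity and Lemma~\ref{lem:minor},
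\[
D_1^{(n)}(0)^2-|D_1^{(n)}(\theta)|^2=D_1^{(n+1)}(0)\,D_1^{(n-1)}(0)\le0,
\]
and therefore
\begin{equation}\label{eq:dj}
|s_n(0)|\,D_0^{(n)}(0)\le|s_n(\theta)|\,D_0^{(n)}(\theta).
\end{equation}
Lemmas~\ref{lem:minor} and~\ref{lem:var}(i) give, for all $t$,
\[
\partial_t^2\log D_0^{(n)}\le-\frac{nc}{1+c\sigma^2}\le-\frac{k^2}8,\qquad
|\partial_ts_n|\le\sigma^{-2}\sqrt{\Var S\,\Var P}\le3\eta^{-5}k .
\]
Hence $D_0^{(n)}(\theta)\le e^{-\eta^8/16}D_0^{(n)}(0)$ and $|s_n(\theta)|\le|s_n(0)|+3/\eta$. Inserting both into \eqref{eq:dj} gives $|s_n(0)|\le48\eta^{-9}$.

Keep $n$ fixed and vary the exponent. As $\partial_cs\le-1/2$, there is an exponent within $96\eta^{-9}$ of $m$ for which $s_n(0)=0$. It lies in $\mathcal E$ because $k$ is large, and so it has $D_2^{(n)}(0)<0$. In \eqref{eq:place} we have $J=(p-n+1:p)$, which lies in $(1:N)$ for $N-n+1\ge\eta^7N/5$ values of $p$. Since $m$ was arbitrary in an interval of length $\eta^7k/4$, we again obtain $\kappa_1k$ separated exponents.
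\end{proof}

\subsection{$k$-Sign Consistency of Hankel Matrices}
A test that accepts the Gaussian sequence has to distinguish it from every sequence in Theorem~\ref{thm:family}(i), and each query does so for at most one of them. A rank-one update extends this argument to $N<4k$.

\begin{thm}\label{thm:hankel}
There is an absolute constant $\kappa>0$ such that, for $1\le k\le M\le N$ and $N>k$, every Hankel certificate has cost at least
\[
\kappa\,(N-k)\min\{k,N-k\}.
\]
In particular, if $N\ge2k$, the least cost of a Hankel certificate lies between $\frac\kappa2k(M+N-2k)$ and $k(M+N-2k)+1$.
\end{thm}

\begin{proof}
Let $k':=\min\{k,\lfloor(N-k)/3\rfloor\}$, $d:=k-k'$ and $N':=N-d$. Then $N'=N-k+k'\ge4k'$.

Suppose first that $k'\ge k_0$, and let $\mathcal G$ be the family from Theorem~\ref{thm:family}(i) for $(k',N')$. For each $g\in\mathcal G$, the matrix $H^g(1,k',N')$ has $k'$-minors of both strict signs. Indeed, it has one of sign $-\varepsilon_{k'}$, and the pair that gives such a minor for another member of $\mathcal G$ is not in $\mathcal D_{k'}(g)$.

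Consider the update $g_j\mapsto g_j+b\,a^j$ of an arbitrary sequence. It has rank one, so it turns a minor of order $n$ into
\[
[I,J]_g+b\sum_{i,j=1}^n a^{I_i+J_j-1}A_{ij},
\]
where the $A_{ij}$ are the cofactors of the original submatrix. The largest power of $a$ occurs only for $i=j=n$. Choose $a$ and then $b$ large. For all of the finitely many pairs with $I_n+J_n\le M+N$, the new minor then has the sign of $A_{nn}$ whenever $A_{nn}\ne0$. After $d$ such updates we obtain a sequence $\tilde g$ such that, for these pairs,
\begin{equation}\label{eq:lift}
\operatorname{sign}[I,J]_{\tilde g}=\operatorname{sign}[I',J']_g\quad\text{whenever }[I',J']_g\ne0 .
\end{equation}
Here $I',J'$ arise from $I,J$ by deleting the last $\min\{d,n\}$ indices, and the empty minor is $1$.

By \eqref{eq:lift}, $H^{\tilde g^0}(1,k,M+N-k)$ is strictly $k$-sign consistent, so the certificate accepts $\tilde g^0$. For $g\in\mathcal G$, append the rows $(k'+1:k)$ and the columns $(N'+1:N)$ to two $k'$-minors of opposite strict signs. This gives two $k$-minors of $H^{\tilde g}(1,M,N)$ of opposite strict signs, so the certificate rejects $\tilde g$. Some query $(I,J)$ made on $\tilde g^0$ must therefore receive a different answer on $\tilde g$, and \eqref{eq:lift} forces $(I',J')\in\mathcal D_{k'}(g)$. As these sets are disjoint, the cost is at least
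\[
\kappa_0k'N'\ge\tfrac16\kappa_0(N-k)\min\{k,N-k\}.
\]

Now suppose that $k'<k_0$. Then $k<k_0$ or $N-k<3k_0$, so it suffices to prove the lower bound $\lceil(N-k)/k^2\rceil$. A query involves at most $k^2$ terms of the sequence. If fewer than $(N-k)/k^2$ queries are made on $g^0$, then some $g^0_l$ with $l\in(2k:N+k-1)$ occurs in none of them. The consecutive $k$-minor of the first $k$ rows with this term in its lower right corner is a nonconstant affine function of it, whereas the leading $k$-minor does not involve it. Changing $g_l^0$ thus produces an accepted matrix that is not $k$-sign consistent, a contradiction.

The last statement follows from $M+N-2k\le2(N-k)$ and Proposition~\ref{prop:upper}.
\end{proof}

\subsubsection{Toeplitz Matrices}
By column reversal, Theorem~\ref{thm:hankel} also applies to $k$-sign consistency of Toeplitz matrices. For $k$-positivity, however, the two structures behave differently. An $N\times N$ Hankel matrix is strictly totally positive exactly when $H^g(1,N,N)$ and $H^g(2,N-1,N-1)$ are positive definite \cite{Pinkus,FJS}, which takes $2N-1$ minors to check. No comparable Toeplitz criterion exists.

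\begin{thm}\label{thm:toeplitz}
There is an absolute constant $\kappa>0$ such that, for all $1\le k\le M\le N$, the least cost of a Toeplitz certificate lies between $\kappa kN$ and $k(M+N-k)$. In particular, deciding (strict) total positivity of $N\times N$ Toeplitz matrices from the signs of their minors requires at least $\kappa N^2$ minors in the worst case, and $N^2$ suffice in the strict case.
\end{thm}

\begin{proof}
The upper bound comes from Proposition~\ref{prop:upper}(iii). Every Toeplitz certificate accepts $g^0$. If $k\ge k_0$, it rejects each $g$ from Theorem~\ref{thm:family}(ii), because $T^g(N,M,N)$ has a negative minor of order at most $k$. The queries made on $g^0$ must therefore meet each of at least $\kappa_0kN$ disjoint sets $\mathcal D_k(g)$. If $k<k_0$, each of $g^0_1,\dots,g^0_N$ must occur in some query, since otherwise it could be made negative unnoticed. The cost is then at least $N/k^2\ge kN/k_0^3$.
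\end{proof}

\section{Conclusion}\label{sec:concl}
We have determined, up to an absolute constant, how many signs of minors of order at most $k$ are needed to certify $k$-sign consistency of an $M\times N$ Hankel matrix with $k\le M\le N$ and $N\ge2k$. The answer is $\Theta(k(M+N))$, so the certificate of Grussler and Damm cannot be shortened by more than a constant factor in this model. The same order is necessary and sufficient for strict $k$-positivity of Toeplitz matrices for all $k\le M\le N$.

Three questions remain. Our constants are very small, and we do not know whether the known tests are asymptotically optimal including their constants. For $N-k=o(k)$, Theorem~\ref{thm:hankel} leaves a gap between the orders $(N-k)^2$ and $k(N-k)$. Finally, our examples do not control minors of order larger than $k$, and it is open whether access to them can shorten a certificate.

\end{document}
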